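# Sharp limits on collision avoidance by reference tracking controllers with bounded gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural controller that reshapes the transient of a tracking loop is expected to serve many references, to avoid collisions, and to have a small incremental gain, which is how its robustness is certified. Topology can rule out perfect collision avoidance by a continuous controller, but it does not say how often the controller must fail.

We determine this rate for controllers that offset the constant reference of a contracting base loop. For a regular free space and task distribution, the least failure probability of a controller that selects among $m$ maps of gain $\gamma$ is, for large $\gamma$, either zero or of order $\gamma^{-k_m}$. The integer $k_m$ depends only on topology. We then find the dependence on the size of a team. Consider $N$ speed-limited planar robots of diameter $\rho$, with uniformly distributed, separated starts and targets in the unit square, at any packing density below a universal constant. For a single map whose gain exceeds a polynomial threshold, the optimal failure probability is of order $\rho N^{3/2}\log N/\gamma$, with constants depending only on the base loop. A right-of-way rule built on the Hilbert curve attains this order. Every rule based on relative positions fails with probability at least of order $\rho N^2/\gamma$.

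## I. Introduction

Tracking a set point is rarely the whole control objective. Mobile robots must also stay clear of obstacles and of each other on the way. Performance boosting addresses such transient objectives by training a free operator $\mathcal M$ inside an internal model control scheme [2]. Kirsch, Massai and Ferrari-Trecate [1] extended it to reference tracking (rPB). They feed the reference to $\mathcal M$, so that one trained network serves a continuum of targets, and they apply the method to collision avoidance. Their condition for robustness to a model mismatch $\Delta$ is
$$\alpha(\mathcal M)<\alpha(\Delta)^{-1}\big(\alpha(\mathcal F^x)+1\big)^{-1}, \tag{1}$$
where $\alpha$ denotes incremental gain and $\mathcal F^x$ is the base loop. Such bounds can be built into recurrent equilibrium networks [3]. Later work adds context signals [4] and safety constraints [5]. We ask how much collision avoidance remains possible, over a whole family of tasks, once the gain is bounded.

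Qualitative obstructions are well known. Continuous feedback cannot in general steer all initial states around obstacles [6], [7], and hybrid logic is used to obtain robustness to measurement noise [8]. Baryshnikov [9] studies the topology of the unavoidable discontinuity sets. Farber's topological complexity [10], which rests on the Schwarz genus, counts the continuous rules needed to connect all starts to all targets. It has been computed for teams of robots [11], [12]. These results do not give a failure probability in terms of a gain.

Quantitative bounds exist for generative models. By Gaussian isoperimetry, a Lipschitz generator that covers separated modes must put mass between them [13]. Soh and Lim [14] apply this to robot policies at a fixed state. That obstruction concerns disconnected sets of valid actions, and a policy escapes it by using a single mode. Here the random input is the task itself, so the controller has no such escape.

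### Contributions

For a contracting base loop, and under regularity conditions on the free space and the tasks, Theorem 1 gives the exact exponent of the optimal failure probability. It covers any number of switched networks and errors in the task data.

Theorem 2, our main result, gives the exact order in $N$ for a single network driving speed-limited planar robots. It holds at densities below a universal constant and gains above a polynomial threshold. Each pair of robots is an obstruction, yet the optimal order is $N^{3/2}\log N$ rather than $N^2$. The same theorem quantifies the price of condition (1).

### Notation

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|_2$ for the norm of $\ell_2$. The plane is identified with $\mathbb C$. For a configuration $y=(y_1,\dots,y_N)$, let $\operatorname{sep}(y)=\min_{i\ne j}|y_i-y_j|$. Positive constants $c,C$ may change from line to line.

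## II. Problem formulation

We use the reference governor form of rPB. A *task* $z=(a,r)$ consists of a start and a constant target in $\mathbb R^n$. The base loop is initially at rest at $a$, as after a previous task. It receives the command $g_t=r+u_t$, where $\mathbf u\in\ell_2$ is the boosting input. Set $g_t=a$ for $t<0$. Let $y_t\in\mathbb R^n$ be the resulting configuration and $y(\tau)$ its piecewise linear interpolation.

**Assumption 1.** If $g\equiv a$, then $y\equiv a$. There are $\kappa_j\ge0$ with $\beta=\sum_{j\ge1}j\kappa_j<\infty$ such that any two runs satisfy
$$|y_t-y_t'|\le\sum_{j\ge1}\kappa_j|g_{t-j}-g'_{t-j}|. \tag{2}$$

This holds for every offset-free, time-invariant, contracting loop that is Lipschitz in its command. A team of identical uncoupled loops has the same $\beta$ as one member. Constant commands show that $\beta\ge1$. From (2) and Young's inequality,
$$\sup_\tau|y(\tau)-y'(\tau)|\le\beta\big(|z-z'|+\|\mathbf u-\mathbf u'\|_2\big), \tag{3}$$
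$$\|\mathbf y-\mathbf y'\|_2\le\beta\big(|a-a'|+\|\mathbf u-\mathbf u'\|_2\big)\quad\text{if }r=r'. \tag{4}$$
In particular, the tracking error is always in $\ell_2$. If all command steps have length at most $\eta$, comparison with constant commands gives
$$|y(\tau)-g_t|\le2\beta\eta\quad(t\le\tau\le t+1),\qquad |y_{t+1}-y_t|\le3\beta\eta. \tag{5}$$

Let $\mathcal S\subset\mathbb R^n$ be the open free space. Let $\mathcal V$ be a closed neighborhood of the origin that encodes a speed limit; $\mathcal V=\mathbb R^n$ is allowed. A run *succeeds* if $y(\tau)\in\mathcal S$ and $y_{t+1}-y_t\in\mathcal V$ at all times. Tasks are drawn from a set $Z\subset\mathcal S\times\mathcal S$ contained in an affine subspace $\mathcal A\subset\mathbb R^{2n}$. A fixed target corresponds to $\mathcal A=\mathbb R^n\times\{r\}$.

**Definition 1.** A *controller with $m$ heads and gain $\gamma$* consists of $\gamma$-Lipschitz maps $U_1,\dots,U_m:\mathcal A\to\ell_2$ and an arbitrary selector $j:\mathcal A\to\{1,\dots,m\}$. Given task data $\hat z$, it applies $\mathbf u=U_{j(\hat z)}(\hat z)$. For $\gamma=\infty$, the heads are only required to be continuous.

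This covers feedback controllers. On the nominal model without process noise, an rPB controller applies
$$U(a,r)=\mathcal M\big((w_0,0,0,\dots),r\big),$$
where $w_0$ is the initial state. By [1, Thm. 1], every tracking controller has this form. Conversely, a head defines a causal operator $\mathcal M$ that reads $a$ from $w_0$.

**Problem 1.** Say that a task $z$ *fails* if some $\hat z\in\mathcal A$ with $|\hat z-z|\le\varepsilon$ produces an unsuccessful run. Determine the infimum $P_m(\gamma,\varepsilon)$ of the (outer) probability of failure, over all controllers with $m$ heads and gain $\gamma$.

## III. Main results

We first treat a fixed environment.

**Assumption 2.** For some $\delta>0$, there is a continuous map $\mathcal R$ from the open $\delta$-neighborhood of $\mathcal S$ to $\mathcal S$ whose restriction to $\mathcal S$ is homotopic to the identity. The set $Z$ is the closure of a bounded Lipschitz domain of $\mathcal A$. The task density is bounded above and below by positive constants on $Z$.

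**Definition 2.** Let $\Sigma$ be a finite simplicial complex. A continuous map $f=(f^a,f^r):\Sigma\to\mathcal S\times\mathcal S$ is *$m$-plannable* if $\Sigma$ is covered by $m$ open sets on each of which $f^a$ and $f^r$ are homotopic in $\mathcal S$. Let $k_m$ be the least dimension of a complex admitting a map into $Z$ that is not $m$-plannable. Set $k_m=\infty$ if there is none.

Plannability is Farber's covering condition [10] applied to a family of tasks. It depends only on the homotopy class of $f$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $m$, and put $\lambda=\varepsilon+1/\gamma$. There are $c,C,\lambda_0>0$, independent of $\gamma$ and $\varepsilon$, such that the following holds for $0<\lambda\le\lambda_0$.*

1. *If $k_m<\infty$, then $c\lambda^{k_m}\le P_m(\gamma,\varepsilon)\le C\lambda^{k_m}$.*
2. *If $k_m=\infty$, some controller with $m$ heads and gain $\gamma$ fails on no task.*

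The proof is in Appendix B. The dynamics affect only the constants. Taking $\gamma=\infty$ shows that unlimited gain does not remove the obstruction when the task data are inexact.

### A. Large teams

The constants in Theorem 1 hide the dependence on the number of robots. To find it, consider $N\ge2$ discs of diameter $\rho$ in the plane, each allowed to move by at most one diameter per sample:
$$\mathcal S=\{y\in\mathbb C^N:\operatorname{sep}(y)>\rho\},\qquad \mathcal V=\{v:|v_i|\le\rho\ \text{for all }i\}.$$
The start and the target are independent and uniform on
$$X_N=\{x\in([0,1]^2)^N:\operatorname{sep}(x)\ge2\rho\}.$$
The robots may leave the square during a run.

A controller *follows a relative rule* if, for each target and each pair $i,j$, the total angle through which $y_i-y_j$ turns in a successful run is a Borel function of $a_i-a_j$ alone. Turning by the smaller angle is one example.

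**Theorem 2.** *There are universal constants $c_0,c,C>0$ with the following property. In the setting above, let Assumption 1 hold, let $N\rho^2\le c_0$, and let $(\beta/\rho)^C\le\gamma<\infty$. Then*
$$\frac c\beta\,\frac{\rho N^{3/2}\log N}{\gamma}\ \le\ P_1(\gamma,0)\ \le\ C\sqrt\beta\,\frac{\rho N^{3/2}\log N}{\gamma}. \tag{6}$$
*Every one-head controller of gain $\gamma$ that follows a relative rule fails with probability at least*
$$\frac c\beta\,\frac{\rho N^2}{\gamma}. \tag{7}$$
*Both lower bounds hold for each fixed target and use only Lipschitz dependence on the start.*

The proof is in Appendices D and E. At fixed packing density and fixed $\beta$, the optimal rate is $N\log N/\gamma$, whereas relative rules incur at least order $N^{3/2}/\gamma$.

The saving arises because changing the way $\nu$ pairs pass each other costs a distance of order $\rho\sqrt\nu$ in $\ell_2$. It therefore pays to let many pairs share one decision boundary. The square root is also the critical exponent of planar branched transport [15], where every dyadic scale contributes equally.

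The main difficulty is the lower bound. A boundary in $\mathbb R^{2N}$ can be oblique and serve many robots at once, an effect that yields unexpectedly small cuts of high-dimensional tori [16]. We control it with a dimension-free Gaussian inequality, Lemma 3.

### B. Model mismatch

Suppose the rest state of the base loop is an $L_0$-Lipschitz function of $a$. If a tracking operator $\mathcal M$ satisfies (1) in $\ell_2$, then $U(\cdot,r)$ is $L_0/\alpha(\Delta)$-Lipschitz. In the setting of Theorem 2, and for $\alpha(\Delta)\le L_0(\rho/\beta)^C$, its failure probability on the nominal model is therefore at least
$$\frac{c}{\beta L_0}\,\alpha(\Delta)\,\rho N^{3/2}\log N .$$
This holds for every network size, loss and training method. It is a price of the certificate (1); we do not claim that (1) is necessary for robustness.

## IV. Examples

Consider $N\ge2$ balls in $\mathbb R^d$, $d\ge2$, with $\mathcal S=\{\operatorname{sep}>\rho\}$. Assumption 2 holds for this free space with $\mathcal R(y)=2y$ and $\delta=\rho/3$. Let $Z=X\times X$, where $X\subset\mathcal S$ is a compact smooth domain whose inclusion in $\mathcal S$ is a homotopy equivalence.

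**Corollary 1.** *For this task set, put $m^*=2N-2$ if $d$ is even and $m^*=2N-1$ if $d$ is odd. Then $k_m=m(d-1)$ for $m<m^*$, and $k_m=\infty$ for $m\ge m^*$.*

The proof is in Appendix C. The value of $m^*$ is due to [11], [12]. Combined with Theorem 1, the corollary gives the following optimal orders for $\varepsilon=0$ and large $\gamma$.

| Team | 1 head | 2 heads | 3 heads | 4 heads |
|---|---|---|---|---|
| Two planar robots | $\gamma^{-1}$ | $0$ | $0$ | $0$ |
| Three planar robots | $\gamma^{-1}$ | $\gamma^{-2}$ | $\gamma^{-3}$ | $0$ |
| Two robots in space | $\gamma^{-2}$ | $\gamma^{-4}$ | $0$ | $0$ |

These rates are compatible with the collision-free tests reported in [1], since they depend on the task set. If $Z$ is convex, then $k_1=\infty$. In the plane, an obstruction appears once the start of one robot can circle that of another while the targets stay fixed.

## V. Conclusions

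For contracting base loops and regular task sets, topology fixes the rate at which gain can be exchanged for collision avoidance. Sufficiently many heads, with one discrete choice at the start of a task, remove the failures whenever every task is feasible. For planar teams in the regime of Theorem 2, the optimal dependence on team size is $N^{3/2}\log N$, and relative rules cannot attain it.

We have not optimized the gain threshold or the dependence on $\beta$. Whether gradient training finds controllers of the optimal order remains open.

## Appendix

### A. Two constructions

*Commands.* Given a task $z=(a,r)$ and a sequence $\mathbf c=(c_0,\dots,c_T)$, let the command move from $a$ to $c_0$ in $T$ equal steps, run through $\mathbf c$, move to $r$ in $T$ equal steps, and stay there. The corresponding input is finitely supported and has the form
$$\mathbf u=A_1z+A_2\mathbf c,\qquad \|A_1\|,\|A_2\|\le C\sqrt T, \tag{8}$$
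with $A_1,A_2$ linear. If $\mathbf c$ and $\mathbf c'$ have the same endpoints, then $\|A_2(\mathbf c-\mathbf c')\|_2=|\mathbf c-\mathbf c'|$.

*Rounding.* Fix a cubical grid of mesh $h$ and $0<s\le h/4$. Call a coordinate *undecided* if it lies within $s$ of a midpoint between grid values. Let $\pi_s$ round each decided coordinate to the nearest grid value and interpolate linearly across the undecided intervals. This map is $h/(2s)$-Lipschitz and preserves each grid cube. It sends a point with at most $l$ undecided coordinates to the $l$-skeleton.

### B. Proof of Theorem 1

Write $k=k_m$. Since $Z$ is a Lipschitz domain, a short flow along an inward vector field moves a neighborhood $Z'$ of $Z$ in $\mathcal A$ into the interior of $Z$, without leaving $\mathcal S\times\mathcal S$.

*Lower bound.* Let $k<\infty$, and take a map $f:\Sigma\to Z$ that is not $m$-plannable, with $\dim\Sigma=k$. After a homotopy, $f$ is piecewise linear and the closed $2b_0$-neighborhood of $f(\Sigma)$ in $\mathcal A$ lies in $Z$, for some $b_0>0$.

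Fix a controller. Let $O_j$ be the set of tasks $z$ whose run under $U_j(z)$ stays in the open $\delta$-neighborhood of $\mathcal S$. Runs extend continuously to $\tau=\infty$, so $O_j$ is open by (3). On $O_j\cap Z$, the paths $\mathcal R(y(\tau))$ show that the start and target maps are homotopic in $\mathcal S$.

Let $B$ be the set of tasks within $b_0$ of $f(\Sigma)$ that belong to no $O_j$. For each vector $b$ parallel to $\mathcal A$ with $|b|\le b_0$, the map $f+b$ is homotopic to $f$. Its image must therefore meet $B$.

For $s\le b_0$, cover $f(\Sigma)$ by at most $Cs^{-k}$ balls of radius $s$ with centres $x_l$. Let $B_s\subset Z$ be the closed $s$-neighborhood of $B$. The translates $B_s-x_l$ cover the ball $\{|b|\le b_0\}$, so $|B_s|\ge cs^k$.

Take $s=c_1\lambda$, where $\lambda\le1$ and $c_1<\min\{1,b_0,\delta/(2\beta)\}$. For $z\in B_s$, there are $z^*\in B$ and $\hat z$ with $|\hat z-z|\le\varepsilon$, $|\hat z-z^*|\le c_1/\gamma$ and $|z-z^*|\le s$. Let $j=j(\hat z)$. By (3), the run of $z$ under $U_j(\hat z)$ stays within $2\beta c_1<\delta$ of the run of $z^*$ under $U_j(z^*)$. The latter reaches distance at least $\delta$ from $\mathcal S$. Thus every task in $B_s$ fails.

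*Upper bound.* The case $k=0$ is trivial. Otherwise, choose a grid in $\mathcal A$ so fine that all cubes meeting the $h$-neighborhood of $Z$ lie in $Z'$. Let $\Sigma$ be the $(k-1)$-skeleton of their union, or the whole union if $k=\infty$.

The inclusion of $\Sigma$ is homotopic to a map into $Z$, so it is $m$-plannable. Shrinking the cover gives compact sets $\Sigma_1,\dots,\Sigma_m$ covering $\Sigma$. On each $\Sigma_j$ there is a continuous family of paths in $\mathcal S$ joining starts to targets.

Fix a small $\eta$. Sample these paths at $T+1$ equally spaced times. By extension and mollification, approximate the samples within $\eta$ by Lipschitz maps $\mathbf c_j:\mathcal A\to(\mathbb R^n)^{T+1}$. Suppose $\hat z$ and $\zeta\in\Sigma_j$ lie in the same one of the chosen cubes. For large $T$, the command associated with $(\hat z,\mathbf c_j(\zeta))$ has steps at most $3\eta$ and stays within $\eta$ of a fixed compact subset of $\mathcal S$. By (5), it succeeds with a uniform margin if $\eta$ is small. By (3), the same input succeeds for every task within $\varepsilon$ of $\hat z$, once $\lambda_0$ is small.

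If $k=\infty$, take $\zeta=\hat z$. This proves statement 2. Otherwise, set
$$U_j(\hat z)=A_1\hat z+A_2\mathbf c_j(\pi_s(\hat z)),\qquad s=C\lambda,$$
and select $j$ with $\pi_s(\hat z)\in\Sigma_j$ whenever possible. For large $C$ and small $\lambda_0$, the gain is at most $\gamma$. A task can fail only if $k$ of its coordinates are within $s+\varepsilon$ of midpoints. This has probability at most $C\lambda^k$. ∎

### C. Proof of Corollary 1

By dilation, $\mathcal S$ is homotopy equivalent to the configuration space of $N$ points in $\mathbb R^d$. We use three facts from [11], [12]:

- This space is $(d-2)$-connected.
- Its square is covered by $m^*$ open sets on each of which the two projections are homotopic.
- There are $m^*-1$ cohomology classes of the form $v\times1-1\times v$, each of degree $d-1$, with nonzero product.

The second fact gives $k_m=\infty$ for $m\ge m^*$.

For $m<m^*$, a product of $m$ of these classes remains nonzero on the $m(d-1)$-skeleton of $Z$. Each factor vanishes on any open set where the projections are homotopic. Hence $m$ such sets cannot cover that skeleton, and $k_m\le m(d-1)$.

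Conversely, let $\dim\Sigma<m(d-1)$. Divide the possible dimensions of simplices into $m$ groups of size $d-1$. In the barycentric subdivision, each group spans a subcomplex of dimension at most $d-2$. The open stars of these subcomplexes cover $\Sigma$ and deformation retract onto them. All maps from such a star to $\mathcal S$ are null-homotopic, so every family on $\Sigma$ is $m$-plannable. ∎

### D. Proof of the lower bounds in Theorem 2

Throughout, $c_0$ is sufficiently small. Since $\rho\le\sqrt{c_0}$ and $N\le\rho^{-2}$, constants and powers of $N$ can be absorbed into powers of $1/\rho$.

**Step 1: Geometry of random starts.** Let $\mu_l$ be the uniform law on $X_l$, for $l\le N$. Given the other points, one point has available area at least $1-4\pi c_0$. Consequently,
$$\tfrac12|X_{l-1}|\le|X_l|\le|X_{l-1}|, \tag{9}$$
and any $k$ of the points have joint density at most $2^k$.

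Put $b=\rho/(4N)$ and $s_0=N^{-1/4}/64$, so that $\rho\le s_0$. Let $X_l'\subset X_l$ consist of the configurations with separation greater than $2\rho+2b$ whose points are farther than $b$ from the boundary of the square. A union bound gives $\mu_l(X_l\setminus X_l')\le C(\rho+N\rho^2)$.

Call a configuration in $X'_{N-1}$ *regular* if:

- (R1) Every disc of radius $s\ge s_0$ contains at most $C_1Ns^2$ of its points.
- (R2) Every rectifiable path whose endpoints are at distance $s\ge s_0$ has length at least $s/2$ outside the closed discs of radius $3\rho$ about its points.

**Lemma 1.** *For a universal $C_1$, the regular configurations have $\mu_{N-1}$-measure at least $3/4$.*

*Proof.* Let $Q$ be a dyadic square of side at least $s_0$, and let $l=\lceil AN|Q|\rceil$ with $A\ge2e^2$. The probability that $Q$ contains at least $l$ points is at most
$$(2eN|Q|/l)^l\le e^{-A\sqrt N/4096}.$$
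There are at most $C\sqrt N$ such squares. Each disc in (R1) meets the unit square in a set covered by boundedly many of them, of side at most $2s$. Taking $A$ large makes the failure probability of (R1) as small as desired, uniformly in $N$.

Suppose a path violates (R2). Follow it to the first disc it meets, skip to its last exit from that disc, and repeat. This gives distinct centres $x_1,\dots,x_l$ with $s\le s/2+6\rho l$ and
$$\sum_{k<l}|x_{k+1}-x_k|\le s/2+6\rho l\le12\rho l.$$
Since $\int_{\mathbb C} e^{-|v|/\rho}dv=2\pi\rho^2$, the expected number of ordered $l$-tuples satisfying the last bound is at most
$$(2N)^le^{12l}(2\pi\rho^2)^{l-1}\le CN2^{-l}.$$
Sum over $l\ge s_0/(12\rho)\ge N^{1/4}/(768\sqrt{c_0})$. The sum tends to zero with $c_0$, uniformly in $N$. ∎

**Step 2: The cost of changing passing sides.** Fix a controller and a target. Let $G\subset X_N$ be the Borel set of successful starts, and put
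$$P=1-\mu_N(G),\qquad K=26\beta\gamma/\rho.$$
For $a\in G$ and $i<j$, the path $d(\tau)=y_i(\tau)-y_j(\tau)$ avoids zero and converges to $r_i-r_j$. Fix a square root of the limiting direction, independently of $a$. Continue it backwards to a square root of $d(\tau)/|d(\tau)|$, and call its initial value $\psi_{ij}(a)$. The pair is *flipped* between $a$ and $a'$ if $\operatorname{Re}\big(\psi_{ij}(a)\overline{\psi_{ij}(a')}\big)<0$.

**Lemma 2.** *At most $K^2|a-a'|^2$ pairs are flipped between $a,a'\in G$.*

*Proof.* The ratio of the two continued roots tends to $1$. For a flipped pair, it must equal $\pm\mathrm i$ at some time $\tau\in[t,t+1]$. At that time, $d$ and $d'$ point in opposite directions.

Let $D_{i,t}$ be the maximum of $|y_i-y_i'|$ on $[t,t+1]$. Name the two robots so that $D_{i,t}\ge D_{j,t}$. Then
$$2\rho<|d(\tau)|+|d'(\tau)|\le2D_{i,t}.$$
The speed limit gives $|d(t)|\le|d(\tau)|+2\rho\le4D_{i,t}$. By disc packing, at most $81D_{i,t}^2/\rho^2$ robots are this close to robot $i$ at time $t$. Summing over $i$ and $t$ bounds the number of flipped pairs by $162\|\mathbf y-\mathbf y'\|_2^2/\rho^2$. Now apply (4) and $1+\gamma\le2\gamma$. ∎

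**Step 3: Smoothing.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^{2N}$, with density $\varphi$.

**Lemma 3.** *Let $\Omega\subset\mathbb R^{2N}$ be a Borel set. If $V:\Omega\to\mathbb R^{2N}$ takes finitely many values and has Lipschitz constant less than one, then*
$$\mathbb E[1_\Omega\,\xi\cdot V(\xi)]\le\Pr(\xi\notin\Omega)+\tfrac12\sup|V|^2.$$

*Proof.* The map $\xi\mapsto\xi-V(\xi)$ is injective and is a translation on each level set of $V$. Therefore
$$1\ge\int_\Omega\varphi(\xi-V(\xi))\,d\xi=\mathbb E\big[1_\Omega e^{\xi\cdot V-|V|^2/2}\big].$$
Use $e^t\ge1+t$. ∎

Set
$$\theta=K^{-1/3},\qquad R=b/\theta,\qquad \omega=2^Ne^{-R^2/4}.$$
Let $\varphi_R$ be the positive part of $\varphi$ minus its value on the sphere of radius $R$. Then
$$\Pr(|\xi|>R)\le\int(\varphi-\varphi_R)=\mathbb E\min\{1,e^{(|\xi|^2-R^2)/2}\}\le\mathbb E e^{(|\xi|^2-R^2)/4}=\omega.$$
For $x\in X_N'$, define
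$$G_x=\{\xi:|\xi|\le R,\ x+\theta\xi\in G\},\qquad q(x)=\Pr(\xi\notin G_x).$$
The ball of radius $b$ about $x$ lies in $X_N$, so Fubini's theorem gives
$$\int_{X_N'}q\,d\mu_N\le P+\omega. \tag{10}$$

On this ball, choose a continuous square root $\chi_{ij}$ of $(a_i-a_j)/|a_i-a_j|$. Its argument varies by less than $\pi/2$. On $G$, write $\psi_{ij}=\sigma_{ij}\chi_{ij}$ with $\sigma_{ij}=\pm1$. Two such signs differ exactly when the pair is flipped. Put $\sigma_{ji}=\sigma_{ij}$ and
$$F_{ij}(x)=\int_{G_x}\sigma_{ij}(x+\theta\xi)\varphi_R(\xi)\,d\xi.$$
This function is defined up to sign and satisfies $|F_{ij}|\le1$. Locally it is a convolution with a compactly supported Lipschitz kernel. It is therefore $C^1$, with
$$\theta\nabla_iF_{ij}(x)=\mathbb E[1_{G_x}\xi_i\,\sigma_{ij}(x+\theta\xi)], \tag{11}$$
where $\nabla_i$ is the gradient in $x_i$. Along a loop in $X_N'$ on which $x_i-x_j$ winds once around zero, continuation reverses the sign of $\chi_{ij}$, and hence of $F_{ij}$. So *$F_{ij}$ vanishes somewhere on every such loop.*

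We need two pointwise estimates. By Lemma 2, $\sigma_{ij}(x+\theta\,\cdot)$ is $2K\theta$-Lipschitz on $G_x$. Extend it to $f:\mathbb R^{2N}\to[-1,1]$ with the same constant. The gradient of $f$ vanishes almost everywhere on $G_x$. The Gaussian inequality $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\,\mathbb E|\nabla f|$ of [17] gives $|\mathbb Ef|\ge1-q-3K\theta q$. Also $|F_{ij}-\mathbb Ef|\le q+\omega$. Hence
$$1-|F_{ij}|\le5K\theta q+\omega. \tag{12}$$

For the second estimate, let $x_{-i}$ denote $x$ without its $i$th point, and define
$$w_{ij}(x)=\frac{1\{x_{-i}\text{ is regular}\}}{\max\{s_0,|x_i-x_j|\}}.$$
For fixed $i$, (R1) shows that the $l$th largest weight is at most $\sqrt{C_1N/l}$. Any $l$ of these weights thus sum to at most $M\sqrt l$, where $M=2\sqrt{C_1N}$.

Fix $x$. Choose unit vectors $v_{ij}$ with $v_{ij}\cdot\nabla_iF_{ij}=|\nabla_iF_{ij}|$, and define $V$ on $G_x$ by
$$V_i(\xi)=\frac1{3MK\theta}\sum_{j\ne i}w_{ij}(x)\,\sigma_{ij}(x+\theta\xi)\,v_{ij}.$$
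If $l_i$ of the pairs flipped between $x+\theta\xi$ and $x+\theta\xi'$ contain $i$, then Lemma 2 gives
$$|V(\xi)-V(\xi')|^2\le\frac{4\sum_il_i}{9K^2\theta^2}\le\frac89|\xi-\xi'|^2.$$
Moreover, $|V|^2\le N^2/(9K^2\theta^2)$. Lemma 3, (11) and $K\theta^2=1/\theta$ yield
$$\sum_{i\ne j}w_{ij}|\nabla_iF_{ij}|\le3MKq+MN^2\theta. \tag{13}$$

**Step 4: Loops at all scales.** Fix $i\ne j$ and a regular $x_{-i}$ in which $x_j$ is at distance at least $1/16$ from the boundary. By Lemma 1 and the density bound, such configurations have probability at least $1/4$.

For $p\in\mathbb C$, let $\ell(p)$ be the infimum, over paths from $x_j$ to $p$, of the length outside the discs in (R2). The function $\ell$ is $1$-Lipschitz, is constant on each disc, and satisfies $\ell(p)\le|p-x_j|$. By (R2), $\ell(p)\ge|p-x_j|/2$ when $|p-x_j|\ge s_0$. Let $\phi$ be the mollification, at radius $\rho/2$, of
$$p\mapsto\log^+\frac{1}{64\max\{s_0,\ell(p)\}}.$$
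It has the following properties:

- It equals $\frac14\log N$ within distance $s_0/2$ of $x_j$.
- It vanishes beyond distance $1/32+\rho/2$ from $x_j$.
- It is constant within distance $5\rho/2$ of each point of $x_{-i}$.
- It satisfies $|\nabla\phi(x_i)|\le4w_{ij}(x)$.

By Sard's theorem, almost every level in $(0,\frac14\log N)$ contains a smooth Jordan curve $\Gamma$ surrounding $x_j$. This curve has length at least $s_0$, and $x\in X_N'$ whenever $x_i\in\Gamma$. Since $F_{ij}$ vanishes somewhere on $\Gamma$,
$$\int_\Gamma\Big(|\nabla_iF_{ij}|+\frac{1-|F_{ij}|}{s_0}\Big)\ge\max_\Gamma|F_{ij}|+\Big(1-\max_\Gamma|F_{ij}|\Big)=1.$$
Apply the coarea formula to $\phi$, integrate over $x_{-i}$, and use (9). This gives
$$\int_{X_N'}w_{ij}\Big(|\nabla_iF_{ij}|+\frac{1-|F_{ij}|}{s_0}\Big)d\mu_N\ge\frac{\log N}{64}. \tag{14}$$

**Step 5: Conclusion.** Sum (14) over ordered pairs and use (10), (12) and (13):
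$$\frac{N(N-1)\log N}{64}\le\Big(3M+\frac{5N^2\theta}{s_0^2}\Big)K(P+\omega)+MN^2\theta+\frac{N^2\omega}{s_0^2}.$$
For $K\ge\rho^{-C}$ with $C$ large, we have $R^2\ge K^{1/2}$ and $N\le K^{1/20}$. The first bracket is then at most $4M$, and the terms not containing $P$ total at most $1/100$. The left side is at least $1/50$. Therefore $KP\ge cN^{3/2}\log N$, which is the lower bound in (6).

**Step 6: Relative rules.** Here $\psi_{ij}$ agrees on $G$ with a Borel function of $d=a_i-a_j$. Extend it to a Borel square root of $d/|d|$ on $\mathbb C\setminus\{0\}$. Define $\bar F_{ij}$ like $F_{ij}$, using this extension and integrating over all $\xi$.

Then $|\bar F_{ij}-F_{ij}|\le q$. The function $|\bar F_{ij}|$ depends only on $x_i-x_j$, has gradient at most $1/\theta$ in that variable, and vanishes somewhere on each circle of radius between $1/8$ and $1/4$. So this annulus contains a set $D_{ij}$ of area $\theta/8$ on which $|\bar F_{ij}|\le1/2$.

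Let $E_{ij}=\{x\in X_N':x_i-x_j\in D_{ij}\}$. Given the remaining points in $X'_{N-2}$ and a value of $x_i-x_j$ in $D_{ij}$, the admissible positions of $x_j$ have area at least $1/2$. By (9), $\mu_N(E_{ij})\ge\theta/32$. The density bound shows that events for distinct pairs intersect with probability at most $\theta^2/4$. By Bonferroni's inequality, their union has probability at least $cN^2\theta$.

On this union, (12) gives $q\ge1/(24K\theta)$. By (10), $P+\omega\ge cN^2/K$. Since $K\omega$ is negligible, (7) follows. ∎

### E. Proof of the upper bound in Theorem 2

Divide the unit square into dyadic cells of side $h\in(\rho/40,\rho/20]$. Define a graph $\mathcal G\subset\mathbb R^{4N}$ as follows. Its vertices are the pairs $(a,r)$ whose points are cell centres and for which $\operatorname{sep}(a),\operatorname{sep}(r)\ge7\rho/4$. An edge moves one point to an adjacent centre.

For an edge that moves a start, let $\nu$ be the number of other starts in the smallest dyadic square containing both cells. Define $\nu$ in the same way for targets.

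A *route* is a path of configurations. A route, or a homotopy of routes, is *tame* if its Lipschitz constant, its supremum norm and its inverse separation are at most $\rho^{-C}$, with $C$ universal.

**Lemma 4.** *Each vertex $v$ can be assigned a tame route $c_v$ from its start to its target, with separation at least $3\rho/2$, such that every edge $vv'$ has routes $c^-,c^+$ with these properties.*

1. *Tame homotopies join $c_v$ to $c^-$ and $c^+$ to $c_{v'}$. All their routes have separation at least $3\rho/2$ and endpoint pairs on the edge.*
2. *The routes $c^\pm$ agree outside at most $\nu$ time intervals. On each of these, $c^-$ pauses, while in $c^+$ one robot traverses a circle of radius $3\rho/2$ at constant speed.*

*Proof.* The Hilbert polygon is a simple path of grid edges through all cell centres. It visits the cells of each dyadic square consecutively. Extend its two ends by outward horizontal rays. The arclength parametrization of the resulting line is $Ch^{-2}$-bi-Lipschitz.

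Every $L$-bi-Lipschitz map $\mathbb R\to\mathbb C$ extends to a $CL$-bi-Lipschitz homeomorphism of $\mathbb C$ [18]. We may therefore straighten the line to the real axis without affecting tameness. We first work in these coordinates.

Let $o$ be the configuration with robot $j$ at $\mathrm ij$. For a grid configuration $a$, let $c_a$ be the straight route from $a$ to $o$. Assign to $(a,r)$ the route $c_a$ followed by the reverse of $c_r$.

Suppose the heights in a configuration are nondecreasing in the robot index. Then straight contraction to $o$ preserves separation up to a constant, because
$$|(1-s)d+s\,\mathrm i(l-j)|\ge\max\{(1-s)|d|,s\}\ge\tfrac12\min\{|d|,1\} \tag{15}$$
whenever $l>j$ and $\operatorname{Im}d\ge0$. In particular, $c_a$ is tame.

Consider an edge that moves robot $i$ and changes the start from $a$ to $a'$. Edges that move a target are treated by reversing time. Let $\alpha$ move robot $i$ from $a_i$ to $a_i'$ along the axis, avoiding each intermediate robot $j$ by a semicircle. The semicircle lies above the axis if $j<i$ and below it if $j>i$. Its radius is a power of $\rho$, smaller than $h/4$, chosen so that the corresponding full circle is within $\rho/2$ of robot $j$ in the original coordinates. There are at most $\nu$ intermediate robots.

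Now raise each robot $j\ne i$ by $j-i$ before running $\alpha$, and undo this afterwards. These vertical tracks stay away from the path of robot $i$ by at least the semicircle radius, so the change is a tame homotopy. Along the new route, heights are nondecreasing in the index. Contraction to $o$ and (15) give a tame homotopy, with fixed endpoints, between $c_a$ and the concatenation $\alpha c_{a'}$.

Let $e$ be the actual grid move from $a$ to $a'$. A grid edge either belongs to the Hilbert polygon or meets it only at its endpoints. So in the straightened coordinates, robot $i$ stays in one closed half-plane during $e$. Let $\alpha'$ be obtained from $\alpha$ by placing all semicircles in that half-plane.

The routes $e$ and $\alpha'$ are tamely homotopic with fixed endpoints. To see this, parametrize both on $[0,1]$, push robot $i$ farther into the half-plane by $t=\min\{\tau,1-\tau\}$, and interpolate linearly. Pushing does not reduce distances to points on the axis. During interpolation, the distance to any other robot is at least $\max\{t,h-\rho^{-C}t\}$.

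Where $\alpha'$ and $\alpha$ differ, deform the semicircle of $\alpha'$ into a full circle followed by the semicircle of $\alpha$. Return to the original coordinates. Each inserted circle becomes a tame Jordan curve around a robot $j$, within distance $\rho/2$ of it. Linear interpolation of a continuous branch of $\log(y_i-y_j)$ deforms this curve, with fixed endpoints, into a radial segment, a round circle of radius $\rho/2$, and the reversed segment.

Call the result $\alpha^+$. Obtain $\alpha^-$ by replacing the round circles by pauses. Retracting the radial segments deforms $\alpha^-$ into $\alpha$. We thus have tame homotopies
$$c_a\simeq\alpha^-c_{a'},\qquad \alpha^+c_{a'}\simeq e\,c_{a'}\simeq c_{a'},$$
where the last one slides the start along $e$. Append the reverse of $c_r$ throughout.

Finally, apply to every route the dilation
$$y\mapsto\max\Big\{1,\frac{3\rho}{2\operatorname{sep}(y)}\Big\}\,y.$$
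It preserves tameness, fixes the endpoints, and makes the separation at least $3\rho/2$. During each round circle, the separation before dilation is exactly $\rho/2$. That circle therefore becomes one of radius $3\rho/2$, with the other robots at rest. ∎

*Construction of the controller.* Slow all routes by a common factor $\rho^{-C}$, so that their speed is at most one. By a further tame homotopy, shorten the circles of $c^+$ and the matching pauses of $c^-$ until the circles are traversed at unit speed. Wait at the end to preserve the total duration.

Sample all routes at spacing $\eta=\rho/(10\beta)$. This gives sequences of a common length $T+1\le(\beta/\rho)^C$. Each circle contains at most $30\pi\beta+1$ samples, so
$$|\mathbf c^+-\mathbf c^-|\le30\rho\sqrt{\beta\nu}. \tag{16}$$

For each edge, concatenate the sampled homotopy from $\mathbf c_v$ to $\mathbf c^-$, the straight segment from $\mathbf c^-$ to $\mathbf c^+$, and the sampled homotopy from $\mathbf c^+$ to $\mathbf c_{v'}$. Apply $A_2$ from (8). The resulting curves, and the vertex values $A_2\mathbf c_v$, have lengths and norms at most a common $\Lambda=(\beta/\rho)^C$.

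Set $H(v)=A_2\mathbf c_v$. On each edge, let $H$ traverse the corresponding curve at speed $\Lambda/h$ and then stop. Incident edges are collinear or orthogonal, and disjoint edges or vertices are at distance at least $h$. Hence $H$ is $2\Lambda/h$-Lipschitz on $\mathcal G$. By Kirszbraun's theorem, it extends to $\mathbb R^{4N}$ with the same constant.

Let $\pi_s$ be the rounding map for the grid of cell centres, applied after clipping each coordinate to $[h/2,1-h/2]$. Define
$$U(z)=A_1z+H(\pi_s(z)),\qquad s=2\Lambda/\gamma.$$
If $\gamma$ exceeds a sufficiently large power of $\beta/\rho$, then $s\le h/4$ and the gain is at most $\|A_1\|+\gamma/2\le\gamma$.

*Failure probability.* By the density bound following (9), two or more coordinates are undecided with probability at most
$$C(Ns/h)^2\le(\beta/\rho)^C\gamma^{-2}. \tag{17}$$
For any other task $z$, the point $\pi_s(z)$ lies on $\mathcal G$. The relevant vertex or edge is within $3h/4$ of $z$ in every coordinate.

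Unless $H(\pi_s(z))$ lies on the straight segment of that edge, the command has separation at least $3\rho/2$ and steps at most $\eta$. By (5), the run then has separation at least $3\rho/2-\sqrt2\rho/5>\rho$ and obeys the speed limit.

As the undecided coordinate varies, $H\circ\pi_s$ traverses its curve at speed $\gamma/4$. By (16), the values of that coordinate which can fail occupy an interval of length at most $120\rho\sqrt{\beta\nu}/\gamma$.

Consider the cell sides whose smallest enclosing dyadic square, containing both adjacent cells, has side $2^{-l}$. Their total length is $2^{l+1}$. For each of them, $\mathbb E\nu\le2N4^{-l}$. Since $\nu$ is an integer,
$$\mathbb E\sqrt\nu\le\min\{\sqrt{2N}\,2^{-l},\,2N4^{-l}\}.$$
Each of the $2N$ points has conditional density at most $2$ given the others. The tasks with one undecided coordinate therefore contribute at most
$$2N\cdot2\cdot\frac{120\rho\sqrt\beta}{\gamma}\sum_{l\ge0}2^{l+1}\min\{\sqrt{2N}\,2^{-l},2N4^{-l}\}\le C\sqrt\beta\,\frac{\rho N^{3/2}\log N}{\gamma}.$$
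Increasing the exponent in the gain threshold absorbs (17). This proves the upper bound in (6). ∎
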